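# The Generic Orders of a Multi-Step Jarratt-like Scheme on Analytic Convex Problems and on General Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A multi-step Jarratt-like scheme with $m\ge3$ substeps is reported to have order $3m-4$. We determine its order, for generic right-hand sides, on every system $\nabla\varphi(x)=b$ in which $\varphi$ is real analytic with positive definite Hessian on a connected open subset of $\mathbb R^d$. Only the values $2m-2$, $3m-4$, $3m-3$, $4m-7$ and $\infty$ occur. The order is $2m-2$ unless the third derivative of $\varphi$ defines a Jordan algebra at every point. If it does, the order is exactly $3m-4$, except when $\varphi$ is, in affine coordinates and up to an affine term, a separable sum of the powers $t^{15/7}$, $t^{36/17}$ and $t^2$. No finite list exists for general analytic systems. At a simple solution, their order is either superlinear in $m$ or equal to $sm+O(1)$ with $s\ge2$ rational, and every such $s$ occurs for a polynomial automorphism.

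**Keywords:** multi-step scheme; Jarratt scheme; exact order of convergence; Jordan algebra; Hessian metric

**MSC:** 65H10; 49M15; 17C20

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be open and connected, and let $H:\Omega\to\mathbb R^d$. For $\gamma\in\Omega$ we consider the equation

$$F(x):=H(x)-H(\gamma)=0. \tag{1}$$

Varying $\gamma$ amounts to varying the right-hand side.

The scheme studied by Argyros et al. [1] takes $x=x_n$ to $x_{n+1}=y_m$, where $m\ge3$. With $S=H'(x)^{-1}$ and $T=SH'(y_2)$, it reads

$$\begin{cases}
y_1=x-SF(x),\qquad y_2=y_1-3SF(y_1),\\
y_3=y_1-\left(\tfrac74I-\tfrac12T-\tfrac14T^2\right)SF(y_1),\\
y_{k+1}=y_k-(2I-T)SF(y_k),\qquad 3\le k<m.
\end{cases}\tag{2}$$

A linear estimate $\|x_{n+1}-\gamma\|\le c\|x_n-\gamma\|$ is given in [1] under conditions on $H'$ alone. The order $3m-4$ for systems is quoted there from Ahmad et al. [2], who introduced the scheme. We ask how far the exponent in this estimate can be raised on a given equation. The recent order barriers of Colbrook [3] and Castro Marín [4] concern the worst equation for a method, so they do not answer this question.

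Theorem 1 gives a complete answer for generic right-hand sides when $H$ is the gradient of an analytic function with positive definite Hessian. It has two unexpected consequences for such systems:

- If the order exceeds $2m-2$ for all right-hand sides and one value of $m$, then it is at least $3m-4$ for all right-hand sides and all $m$. The corresponding statement at a single solution is false (Example 3).
- The order can exceed $3m-4$ for all right-hand sides only if the system decouples into linear equations and equations $t^{8/7}=b$ or $t^{19/17}=b$.

Theorem 2 shows that, for general analytic systems, the finite asymptotic gains in order per substep are exactly the rational numbers $s\ge2$.

The algebra that we attach to $H''$ is familiar in Hessian geometry. Hildebrand [5] proved that it is a Jordan algebra if $\varphi'''$ is parallel for the Hessian metric. It is associative exactly when that metric is flat, which is a form of the WDVV equations [6]. Associative flat submanifolds of symmetric cones appear in [7]. Our Lemma 3 produces invariant affine subspaces from the pointwise Jordan identity, without parallelism or symmetry. We are not aware of an earlier classification of the orders of (2).

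The proofs are in Section 2, examples are in Section 3, and conclusions are in Section 4.

## 2. Analysis

We use the following conditions.

**(C₁)** $H$ is real analytic, and $H'(x)$ is invertible for every $x\in\Omega$.

**(C₂)** $H=\nabla\varphi$, and $\varphi''(x)$ is positive definite for every $x\in\Omega$.

**Definition 1.** *Under (C₁), the order $p_m(\gamma)$ is the order of vanishing at $\gamma$ of the analytic map $x\mapsto y_m-\gamma$. The generic order is $p_m^*=\min_{\gamma\in\Omega}p_m(\gamma)$.*

Thus $p_m(\gamma)$ is the largest $p$ such that $\|x_{n+1}-\gamma\|\le C\|x_n-\gamma\|^p$ for all $x_n$ near $\gamma$. The Taylor coefficients are analytic in $\gamma$, so $p_m(\gamma)=p_m^*$ outside a proper analytic subset of $\Omega$. Orders are unaffected by invertible affine changes of $x$ and of the values of $H$.

At each $x\in\Omega$ put

$$uv=\tfrac12H'(x)^{-1}H''(x)(u,v),\qquad B=\tfrac16H'(x)^{-1}H'''(x).$$

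This product makes $\mathbb R^d$ a commutative algebra $\mathcal A_x$. It is a *Jordan algebra* if $u(u^2v)=u^2(uv)$ for all $u,v$. Write

$$L_uv=uv,\qquad u^3=uu^2,\qquad D_u=L_u^2-L_{u^2},\qquad B_u=B(u,u,\cdot).$$

The derivative of $x\mapsto ab$ in the direction $w$, for fixed vectors $a$ and $b$, is

$$K(w,a,b)=3B(w,a,b)-2w(ab). \tag{3}$$

**Lemma 1.** *Suppose (C₁) holds. Let $x=\gamma+\varepsilon u$ and $e_k=y_k-\gamma$. At $\gamma$, set $L=L_u$, $D=D_u$, $b=B(u,u,u)$ and $G=\frac32(LB_u+B_uL)-2L_b$. Then*

$$e_m=5\cdot4^{m-3}\varepsilon^{2m-2}D^{m-2}u^2+O(\varepsilon^{2m-1}). \tag{4}$$

*If $\mathcal A_\gamma$ is associative, then*

$$e_m=5\cdot4^{m-3}\varepsilon^{3m-4}(G+5L^3)^{m-3}(G+4L^3)u^2+O(\varepsilon^{3m-3}). \tag{5}$$

**Proof.** Normalize $\gamma=0$, $H(0)=0$ and $H'(0)=I$, so that $H(y)=y+y^2+B(y,y,y)+\cdots$. Put

$$E=I-T,\qquad \Delta=S\Big(\int_0^1H'(ty_1)\,dt-H'(y_2)\Big).$$

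Then $SH(y_1)=(I-E+\Delta)e_1$, and the bracket in the formula for $y_3$ equals $I+E-\frac14E^2$. Hence

$$\begin{aligned}
e_3&=Ne_1,& N&=\tfrac54E^2-\tfrac14E^3-(I+E-\tfrac14E^2)\Delta,\\
e_{k+1}&=Me_k+O(\|e_k\|^2),& M&=(I-S)^2+(T-S)S.
\end{aligned}\tag{6}$$

Taylor's formula gives, in turn,

$$\begin{aligned}
I-S&=2\varepsilon L+\varepsilon^2(3B_u-4L^2)+O(\varepsilon^3),\\
e_1&=\varepsilon^2u^2+2\varepsilon^3(b-u^3)+O(\varepsilon^4),\\
e_2&=-2\varepsilon^2u^2+\varepsilon^3(10u^3-4b)+O(\varepsilon^4),\\
T-S&=2SL_{e_2}+O(\varepsilon^4),\qquad \Delta=SL_{e_1-2e_2}+O(\varepsilon^4),\\
E&=2\varepsilon L+\varepsilon^2(3B_u-4D)+O(\varepsilon^3).
\end{aligned}$$

Substitution yields

$$\begin{aligned}
N&=5\varepsilon^2D+\varepsilon^3\big[5G-10(LD+DL)-2L^3+22L_{u^3}\big]+O(\varepsilon^4),\\
M&=4\varepsilon^2D+\varepsilon^3\big[4G-16L^3+8(LL_{u^2}+L_{u^2}L)+20L_{u^3}\big]+O(\varepsilon^4).
\end{aligned}\tag{7}$$

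In the associative case $D=0$, and the brackets are $5(G+4L^3)$ and $4(G+5L^3)$. Both formulas now follow by induction. The quadratic remainder in (6) is absorbed because $4k-4\ge2k+1$ and $6k-8\ge3k$ for $k\ge3$. $\square$

Under (C₂), give $\mathcal A_x$ the inner product $\langle u,v\rangle=\varphi''(x)(u,v)$. The forms $\langle uv,w\rangle$ and $\langle B(u,v,w),t\rangle$ are totally symmetric. Hence $L_u$, $D_u$, $B_u$ and $G$ are self-adjoint. Let $Z=\{z:L_z=0\}$ and $\mathcal J=Z^\perp$. All products lie in $\mathcal J$.

We use two classical results on finite-dimensional commutative real algebras. The identity $u^2u^2=uu^3$ implies power-associativity [8]. A power-associative algebra in which no sum of nonzero squares vanishes is a Jordan algebra with a unit [9].

**Lemma 2.** *Suppose (C₁) and (C₂) hold. Then $\mathcal A_x$ is a Jordan algebra if and only if $D_uu^2=0$ for all $u$. In that case $\mathcal J$ is a Euclidean Jordan algebra, possibly zero.*

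**Proof.** The Jordan identity with $v=u$ is $D_uu^2=0$. Conversely, this identity gives power-associativity, and its linearization is

$$L_{u^3}+L_uL_{u^2}+2L_u^3=4L_{u^2}L_u.$$

If $z^2=0$, then $L_z^3=0$, so $z\in Z$. If $c^2=c$, the eigenvalues of $L_c$ lie in $\{0,\frac12,1\}$.

Let $0\ne u\in\mathcal J$. The subalgebra generated by $u$ is associative and acts faithfully on itself by commuting self-adjoint operators. It is therefore spanned by orthogonal idempotents, say $u=\sum\lambda_ic_i$. Consequently $\operatorname{tr}L_{u^2}=\sum\lambda_i^2\operatorname{tr}L_{c_i}>0$. No sum of nonzero squares vanishes in $\mathcal J$, and [9] applies. $\square$

We recall the spectral and Peirce decompositions [10, Chapters III–IV]. Each $u\in\mathcal A_x$ can be written as $\sum_{i=1}^r\lambda_ic_i+z$, where $z\in Z$ and $c_1,\dots,c_r$ is a Jordan frame of $\mathcal J$. All frames have the same size $r$. There is an orthogonal decomposition

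$$\mathcal A_x=W\oplus\bigoplus_{i<j}V_{ij},\qquad W=\operatorname{span}(c_1,\dots,c_r)\oplus Z.$$

Here $W$ is an associative subalgebra. On $V_{ij}$ the operators $L_{c_i}$ and $L_{c_j}$ equal $\frac12I$, and the other $L_{c_l}$ vanish. Thus $D_u=0$ on $W$, and $D_u=-\frac14(\lambda_i-\lambda_j)^2I$ on $V_{ij}$.

Assume that every $\mathcal A_x$ is a Jordan algebra. Call $(\gamma,u)$ *regular* if the rank of $D_u$ at $\gamma$ is maximal over $\Omega\times\mathbb R^d$. By analyticity, regular pairs form a dense open set. For such a pair, $\lambda_i\ne\lambda_j$ whenever $V_{ij}\ne0$, since otherwise a perturbation would raise the rank. Hence $W=\ker D_u$.

**Lemma 3.** *Suppose (C₁) and (C₂) hold and every $\mathcal A_x$ is a Jordan algebra. Let $(\gamma,u)$ be regular, with $W$ as above. For all $x\in\gamma+W$ near $\gamma$:*

*(i) $W$ is an associative subalgebra of $\mathcal A_x$;*

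*(ii) the points $y_k$ lie in $\gamma+W$ and coincide with those produced by (2) for the gradient of $\varphi|_{\gamma+W}$.*

**Proof.** Keep $u$ fixed, and let $W_x$ be the kernel of $D_u$ at $x$. Near $\gamma$ this is a smooth bundle of associative subalgebras, and the constant vector $u$ is a section.

Fix $x$ and a nonzero space $V_{ij}$ at $x$, and let $P$ be the orthogonal projection onto $V_{ij}$. For $w,a\in W_x$ define

$$\sigma(w,a)=P\,\partial_w\tilde a,$$

where $\tilde a$ is any section with $\tilde a(x)=a$. This is well defined because $PW_x=0$. We show that $\sigma=0$.

For $a\in W_x$ we have $PL_a=\ell(a)P$, with $\ell(a)$ a scalar. Differentiating the product of two sections gives

$$\theta(w,a,b):=PK(w,a,b)=\sigma(w,ab)-\ell(a)\sigma(w,b)-\ell(b)\sigma(w,a).$$

By (3) and associativity, $\theta$ is totally symmetric on $W_x$.

Write $W_x=\mathbb Rc_i\oplus\mathbb Rc_j\oplus U$, where $U$ is the subalgebra annihilated by $c_i$ and $c_j$. Then $\ell(c_i)=\ell(c_j)=\frac12$ and $\ell(U)=0$. For $n\in U$,

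$$\theta(w,c_i,c_i)=\theta(w,c_j,c_j)=0,\qquad \theta(w,c_i,n)=\theta(w,c_j,n)=-\tfrac12\sigma(w,n).$$

Taking $w=c_i$ and $w=c_j$ and using symmetry, we get $\sigma(c_i,n)=\sigma(c_j,n)=0$. For $n'\in U$,

$$-\tfrac12\sigma(n',n)=\theta(c_i,n,n')=\sigma(c_i,nn')=0.$$

Thus $\sigma(\cdot,U)=0$. Symmetry now gives $\theta(w,c_i,c_j)=0$ for $w=c_i$, for $w=c_j$ and for $w\in U$. This says that $\sigma(w,c_i)+\sigma(w,c_j)=0$ for all $w\in W_x$. Finally,

$$0=\sigma(w,u)=(\lambda_i-\lambda_j)\sigma(w,c_i),$$

and so $\sigma=0$.

Therefore, derivatives of sections in directions $w\in W_x$ stay in $W_x$. If $\Pi(x)$ is the projector onto $W_x$ for the standard inner product, this means that $\partial_w\Pi=0$ for $w\in W_x$. For $w_0\in W$, the projector is then constant along the solution of $\dot x=\Pi(x)w_0$, $x(0)=\gamma$. That solution is consequently the line $\gamma+tw_0$, which proves (i).

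Along this line, $R(t)=H'(\gamma)^{-1}H'(\gamma+tw_0)$ satisfies $\dot R=2RL_{w_0}$ and $R(0)=I$. By (i), $R(t)$ preserves $W$. Hence, for $y\in\gamma+W$ near $\gamma$,

$$H'(y)W=H'(\gamma)W,\qquad F(y)\in H'(\gamma)W.$$

Every linear system in (2) thus has its solution in $W$. Pairing that system with vectors of $W$ gives the corresponding system for $\varphi|_{\gamma+W}$. This proves (ii). $\square$

The next lemma describes what happens when the leading term in (5) vanishes. For $a\in W$, let $a_i$ denote the coefficient of $c_i$ in $a$.

**Lemma 4.** *In the setting of Lemma 3, suppose that $\dim Z$ is constant near $\gamma$ and that $p_m(\gamma)>3m-4$ for some $m\ge3$. Then there are $\alpha_i\in\{-14,-17\}$ such that, at $\gamma$,*

$$K(w,a,b)=\sum_{i=1}^r\alpha_iw_ia_ib_i\,c_i\qquad(w,a,b\in W). \tag{8}$$

**Proof.** By Lemma 3 we may work on $\gamma+W$, where all the algebras are associative. Let $u$ now range over $W$. Since $G+5L^3$ is self-adjoint, (5) implies $(G+5L^3)(G+4L^3)u^2=0$. Put

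$$\Gamma=\tfrac32(LK_u+K_uL)-2L_{K(u,u,u)},\qquad K_u=K(u,u,\cdot).$$

By (3), $3G=\Gamma+2L^3$. Therefore

$$(\Gamma+17L^3)v=0,\qquad\text{where } v=(\Gamma+14L^3)u^2. \tag{9}$$

The form $Q(w,a,b,t)=\langle K(w,a,b),t\rangle$ is totally symmetric on $W$. Differentiating the zero product of two sections of the bundle $Z$ gives $K(w,z,z')=0$ for $z,z'\in Z$. Next, differentiate the identity $c_i(c_ia)=(c_ic_i)a$ with respect to $x$, holding the vectors fixed, and pair the result with $b$. This gives

$$Q(w,c_i,a,b)=-Q(w,c_i,c_i,ab)\qquad\text{if } c_ia=c_ib=0.$$

Thus $Q$ vanishes when its arguments include three distinct idempotents of the frame, or two distinct ones and an element of $Z$. Moreover, $Q(c_i,c_i,c_j,c_j)=-Q(c_i,c_i,c_i,c_j)$ for $i\ne j$.

With $\mu_i=\langle c_i,c_i\rangle$ and $u=\sum\lambda_ic_i+z$, it follows that

$$Q(u,u,u,u)=\sum_i\mu_i\alpha_i\lambda_i^4+\sum_{i<j}\beta_{ij}(\lambda_i-\lambda_j)^4+4\sum_i\lambda_i^3\langle\zeta_i,z\rangle$$

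for some real $\alpha_i$ and $\beta_{ij}=\beta_{ji}$, and some $\zeta_i\in Z$.

Take $z=0$. From $\langle\Gamma a,b\rangle=\frac32Q(u,u,ua,b)+\frac32Q(u,u,a,ub)-2Q(u,u,u,ab)$ we obtain

$$\begin{aligned}
\langle\Gamma c_i,c_i\rangle&=\mu_i\alpha_i\lambda_i^3+\sum_{j\ne i}\beta_{ij}(\lambda_i^3-3\lambda_i\lambda_j^2+2\lambda_j^3),\\
\langle\Gamma c_i,c_j\rangle&=-\tfrac32\beta_{ij}(\lambda_i^3-\lambda_i^2\lambda_j-\lambda_i\lambda_j^2+\lambda_j^3)\qquad(j\ne i).
\end{aligned}$$

The $Z$-component of $\Gamma c_i$ is $\frac32\lambda_i^3\zeta_i$, and $\langle\Gamma Z,Z\rangle=0$. Hence the $Z$-component of $v$ is $v_Z=\frac32\sum\lambda_i^5\zeta_i$, and

$$\mu_iv_i=\mu_i(\alpha_i+14)\lambda_i^5+\sum_{j\ne i}\beta_{ij}\big(\lambda_i^5-\tfrac92\lambda_i^3\lambda_j^2+\tfrac72\lambda_i^2\lambda_j^3+\tfrac32\lambda_i\lambda_j^4-\tfrac32\lambda_j^5\big).$$

Pairing (9) with $c_i$ gives the polynomial identity

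$$\big(\langle\Gamma c_i,c_i\rangle+17\mu_i\lambda_i^3\big)v_i+\sum_{l\ne i}\langle\Gamma c_i,c_l\rangle v_l+\tfrac32\lambda_i^3\langle\zeta_i,v_Z\rangle=0. \tag{10}$$

For $j\ne i$, the monomial $\lambda_i^7\lambda_j$ occurs only in the term $l=j$. Its coefficient is $-\frac92\beta_{ij}^2/\mu_j$, so every $\beta_{ij}$ vanishes.

The $Z$-component of (9) and the coefficient of $\lambda_i^8$ in (10) now give

$$(\alpha_i+14)\zeta_i=0,\qquad \mu_i(\alpha_i+17)(\alpha_i+14)+\tfrac94\langle\zeta_i,\zeta_i\rangle=0.$$

Thus $\zeta_i=0$ and $\alpha_i\in\{-14,-17\}$. $\square$

**Definition 2.** *The function $\varphi$ is exceptional if, after an invertible affine change of variables and up to an affine term,*

$$\varphi=\sum_{i=1}^rt_i^{s_i}+\sum_{i=r+1}^dt_i^2,\qquad 0\le r\le d,\qquad s_i\in\left\{\tfrac{15}{7},\tfrac{36}{17}\right\},$$

*with $t_1,\dots,t_r>0$ on $\Omega$.*

**Theorem 1.** *Suppose (C₁) and (C₂) hold. Then, for every $m\ge3$:*

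*(a) If some $\mathcal A_\gamma$ is not a Jordan algebra, then $p_m^*=p_m(\gamma)=2m-2$.*

*(b) If every $\mathcal A_x$ is a Jordan algebra and $\varphi$ is not exceptional, then $p_m^*=3m-4$.*

*(c) If $\varphi$ is exceptional, then $p_m^*$ is the minimum of the contributions of its summands. These are $3m-3$ for $t^{15/7}$, $4m-7$ for $t^{36/17}$, and $\infty$ for $t^2$.*

**Proof.** (a) By Lemma 2, $D_uu^2\ne0$ at $\gamma$ for some $u$. Since $D_u$ is self-adjoint, $D_u^{m-2}u^2\ne0$. Now use (4), which also gives $p_m\ge2m-2$ at every point.

(b) For a regular pair $(\gamma,u)$ we have $u\in W$, so Lemma 3 and (5) give $e_m=O(\varepsilon^{3m-4})$. The Taylor coefficients are continuous in $(\gamma,u)$, and regular pairs are dense. Therefore $p_m^*\ge3m-4$.

Suppose that $p_m^*>3m-4$ for some $m$. We prove that $\varphi$ is exceptional. Let $\Omega'$ be the dense open set of points that belong to a regular pair and at which $\dim Z$ is minimal. At $\gamma\in\Omega'$, every Jordan frame comes from a regular pair, obtained by choosing distinct $\lambda_i$. By (8) and (3), each member $c$ of each frame satisfies

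$$3B(c,c,c)=(\alpha+2)c,\qquad\alpha=\alpha(c)\in\{-14,-17\}. \tag{11}$$

*The algebra $\mathcal A_\gamma$ is associative.* Otherwise some $V_{ij}$ contains a vector $a\ne0$. Put $c=c_i$. Commutators of multiplications are derivations of a Jordan algebra [10, Chapter II]. Hence

$$c(t)=\exp(4t[L_a,L_c])\,c$$

is a curve of members of frames, with $c'(0)=a$. By continuity, $\alpha$ is constant along it. Differentiating (11) along the curve gives $9B(c,c,a)=(\alpha+2)a$. By (3),

$$K(a,c,c)=\tfrac13(\alpha-1)a.$$

On the other hand, differentiating $D_cc^2=0$ with respect to $x$, with the vector $c$ held fixed, gives $(L_c^2-L_c)K(a,c,c)=0$. Since $L_ca=\frac12a$, this forces $\alpha=1$, a contradiction.

*The variables separate.* We now have $W=\mathbb R^d$, so (8) holds throughout $\Omega'$. The operator $I-2L_{c_i}$ is invertible. By the implicit function theorem, the $c_i$ are locally smooth functions of $x$, and the $\alpha_i$ are then locally constant. Differentiating $c_i^2=c_i$ gives

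$$(I-2L_{c_i})\,\partial_wc_i=\alpha_iw_ic_i,\qquad\text{so}\qquad\partial_wc_i=-\alpha_iw_ic_i.$$

Thus each line $\mathbb Rc_i$ is locally constant. For a section $\tilde z$ of $Z$, differentiating $c_i\tilde z=0$ gives $c_i\,\partial_w\tilde z=0$ for all $i$. So $Z$ is locally constant too.

These subspaces are mutually orthogonal for $\varphi''(x)$ at every nearby point. In adapted linear coordinates we therefore have, locally, $\varphi=\sum\varphi_i(t_i)+\chi(z)$. The function $\chi$ is quadratic because $L_z=0$.

For $g=\varphi_i'''/(2\varphi_i'')$, which is nonzero, (8) reads $g'=\alpha_ig^2$. After a translation and possibly a reflection of $t_i$, this gives $\varphi_i''=C_it_i^{-2/\alpha_i}$ with $C_i>0$ and $t_i>0$. Hence $\varphi$ has the exceptional form locally. The formula extends to the connected set $\Omega$ by analytic continuation. No hyperplane $t_i=0$ with $i\le r$ can be reached, because the third derivative would be unbounded there.

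(c) The scheme acts separately on each coordinate, and it solves a linear equation exactly. For $H(t)=t^{1+q}$, affine changes at any $\gamma>0$ give

$$H(y)=y+y^2+a_3y^3+a_4y^4+\cdots,\qquad a_3=\frac{2(q-1)}{3q},\qquad a_4=\frac{(q-1)(q-2)}{3q^2}.$$

Take $u=1$ and carry the expansions of Lemma 1 one term further:

$$\begin{aligned}
e_1&=\varepsilon^2+(2a_3-2)\varepsilon^3+(3a_4-7a_3+4)\varepsilon^4+\cdots,\\
H'(y_2)-1&=-4\varepsilon^2+(20-8a_3)\varepsilon^3-(12a_4-82a_3+70)\varepsilon^4+\cdots,\\
E&=2\varepsilon+3a_3\varepsilon^2+(4a_4-4a_3-20)\varepsilon^3+\cdots,\\
\Delta&=5\varepsilon^2+(10a_3-32)\varepsilon^3+(15a_4-123a_3+138)\varepsilon^4+\cdots.
\end{aligned}$$

By (6),

$$\begin{aligned}
N&=5(a_3+4)\varepsilon^3+\big(5a_4+\tfrac{45}{4}a_3^2+59a_3-169\big)\varepsilon^4+\cdots,\\
M&=4(a_3+5)\varepsilon^3+(4a_4+9a_3^2+66a_3-150)\varepsilon^4+\cdots.
\end{aligned}$$

For $q=1/7$ we have $(a_3,a_4)=(-4,26)$. Then $N\sim-95\varepsilon^4$ and $M\sim4\varepsilon^3$, so

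$$e_m\sim-95\cdot4^{m-3}\varepsilon^{3m-3}.$$

For $q=2/17$ we have $(a_3,a_4)=(-5,40)$. Then $N\sim-5\varepsilon^3$ and $M\sim-95\varepsilon^4$, so

$$e_m\sim-5(-95)^{m-3}\varepsilon^{4m-7}.$$

In both cases, the quadratic remainder in (6) is of higher order for $k\ge3$. $\square$

Under (C₂), the finite generic gain per substep is therefore $2$, $3$ or $4$. We now drop (C₂). Part (a) below is a valuation-theoretic analogue of Perron's theorem on difference equations (compare [11]).

**Theorem 2.** *(a) Suppose (C₁) holds and $\gamma\in\Omega$. As $m\to\infty$, either $p_m(\gamma)/m\to\infty$, or $p_m(\gamma)=sm+O(1)$ for a rational $s\ge2$.*

*(b) For every rational $s\ge2$, there are a dimension $d$ and a polynomial automorphism $H$ of $\mathbb R^d$ such that $p_m(\gamma)=sm+O(1)$ uniformly in $\gamma\in\mathbb R^d$.*

**Proof.** (a) Treat the coordinates of $u$ as indeterminates. Work in the field $\mathbb R(u)((\varepsilon))$, with $\nu$ the order in $\varepsilon$. Then $p_k(\gamma)$ is the least valuation of a coordinate of $e_k$, and it tends to infinity by (4). If some $e_k$ vanishes identically, the first alternative holds, so assume that none does.

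Extend $\nu$ to a finite extension containing the eigenvalues $\rho_1,\dots,\rho_d$ of $M$. By (7), each $\nu(\rho_i)$ is infinite or a rational number at least $2$. Fix $C$ larger than all the finite values. Triangularize $M$, and rescale the basis by powers of $\varepsilon$ so that its off-diagonal entries have valuation at least $C$.

Let $n_k$ be the least valuation of the coordinates $e_{k,i}$ in this basis. Then $n_k-p_k(\gamma)$ is bounded. For large $k$, (6) gives

$$\nu(e_{k+1,i}-\rho_ie_{k,i})\ge n_k+C\qquad(1\le i\le d).$$

Put $\delta_k=\min_i\nu(\rho_ie_{k,i})-n_k$. If $\delta_k\ge C$, then $n_{k+1}\ge n_k+C$. If $\delta_k<C$, then $n_{k+1}=n_k+\delta_k$. In that case a minimizing index $i$ satisfies $\nu(e_{k+1,i})=n_{k+1}$, and therefore

$$\delta_{k+1}\le\nu(\rho_i)\le\delta_k.$$

Suppose that $\delta_k<C$ for one large $k$. The value group is discrete, so $\delta_k$ eventually equals a constant $s=\nu(\rho_i)$. This gives the second alternative. Otherwise $\liminf p_k(\gamma)/k\ge C$. If the latter holds for every $C$, we get the first alternative.

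(b) Write $s=2\kappa/n$, where $\kappa=k_1+\dots+k_n$ and the $k_i$ are positive integers. By the binomial formula, there are polynomial rows $a_i(t)$ and columns $b_i(t)$ of length $2k_i+1$ with

$$a_i(t)b_i(t')=(t-t')^{2k_i}.$$

On $V=\bigoplus_{i\in\mathbb Z/n}(\mathbb R\oplus\mathbb R^{2k_i+1})$ define

$$A(t):(\xi_i,\eta_i)_i\longmapsto\big(\xi_i+a_i(t)\eta_i,\ \eta_i+b_i(t)\xi_{i+1}\big)_i.$$

Let $t=t_0+\tau$ and $y=1-\lambda$. Then

$$(a_i(t_0)-ya_i(t))(b_i(t_0)-yb_i(t))=-2y\tau^{2k_i}.$$

Taking the Schur complement of the $\eta$-block leaves a cyclic $n\times n$ determinant, and gives

$$\det(A(t_0)-yA(t))=\lambda^{\dim V-2n}\big(\lambda^{2n}-(2\lambda-2)^n\tau^{2\kappa}\big). \tag{12}$$

Setting $y=0$ shows that $\det A\equiv1$. Hence $H(t,v)=(t,A(t)v)$ is a polynomial automorphism. Also, (12) is the characteristic polynomial of $E=I-A(t)^{-1}A(t_0)$. As $\tau\to0$, the $2n$ nonzero eigenvalues of $E$ therefore satisfy

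$$\lambda^{2n}=(-2)^n\tau^{2\kappa}(1+o(1)). \tag{13}$$

Take $\gamma=(t_0,v_0)$ and $x=(t,v_0+w)$, and put $\Theta=A(t)^{-1}A'(t)$. Every $y_k$ has first coordinate $t_0$. On $V$ we have $T=I-E$ and $SF(y_k)=(I-E)e_k$. Hence, exactly,

$$e_m=\tfrac14(5I-E)E^{2m-4}e_1,\qquad e_1=\tau\Theta(v_0+w)-Ev_0. \tag{14}$$

By (13) and a unitary triangularization, $\|E^j\|=O(|\tau|^{(j-\dim V)s/2})$ for $j\ge\dim V$. Thus $p_m(\gamma)\ge(2m-4-\dim V)s/2$.

For the opposite bound, let $j$ be the least multiple of $2n$ with $j\ge2m-3$. By (13), the polynomial $\operatorname{tr}E^j$ vanishes at $\tau=0$ to order exactly $js/2$. Since $\partial_\tau E=\Theta(I-E)$,

$$\partial_\tau\operatorname{tr}E^j=j\operatorname{tr}\big((I-E)E^{j-1}\Theta\big).$$

Therefore $\|E^{2m-4}\Theta\|\ge c|\tau|^{js/2-1}$ for small $\tau$ and some $c>0$. Now compare (14) for $w=0$ and for a suitable $w$ of norm $|\tau|$. One of the two errors has norm at least $c'|\tau|^{js/2+1}$, with $c'>0$. Hence $p_m(\gamma)\le(m-2+n)s+1$. $\square$

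## 3. Applications

**Example 1.** Let $H(x)=Ax+(f(x_1),\dots,f(x_d))^T$ satisfy (C₁) and (C₂), where $A$ is symmetric and not diagonal. Suppose that $f''(\gamma_i)\ne0$ for all $i$. Then $Z=0$ at $\gamma$, and distinct coordinate vectors $\delta_i,\delta_j$ have product zero.

If $\mathcal A_\gamma$ were a Jordan algebra, it would have a unit $\mathbf 1$ by Lemma 2. This would give

$$A_{ij}=\langle\delta_i,\delta_j\rangle=\langle\delta_i\delta_j,\mathbf 1\rangle=0\qquad(i\ne j),$$

a contradiction. Thus $p_m(\gamma)=2m-2$. In particular, the standard finite-difference Dirichlet problem for $-\nabla^2w+e^w=g$, with at least two adjacent interior nodes, has this order for every $g$.

**Example 2.** Case (b) of Theorem 1 contains systems that do not decouple. For $\varphi(X)=-\log\det X$ on positive definite matrices of size at least two, the product of $U$ and $V$ is

$$-\tfrac12(UX^{-1}V+VX^{-1}U).$$

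This is a nonassociative Jordan product. Exceptional functions have associative algebras, so $p_m^*=3m-4$.

Next, take $\varphi(x)=\|x\|_2^q$ on $\mathbb R^d\setminus\{0\}$, with $d\ge3$, $q>1$ and $q\ne2$. At a unit vector $x$, and for $v,w\perp x$,

$$xx=\tfrac{q-2}{2}\,x,\qquad xv=\tfrac{q-2}{2}\,v,\qquad vw=\tfrac{q-2}{2(q-1)}(v^Tw)\,x.$$

This is the Jordan algebra of a positive definite quadratic form, and it is nonassociative. By homogeneity the same holds at every point. Again $p_m^*=3m-4$, even for $q=15/7$ and $q=36/17$.

**Example 3.** The Jordan identity at a single solution does not give order $3m-4$. On symmetric $2\times2$ matrices near $\gamma=0$, with the trace inner product, let

$$\varphi(X)=\tfrac12\operatorname{tr}X^2+\tfrac13\operatorname{tr}X^3+2X_{11}^3X_{12}.$$

The algebra $\mathcal A_0$ has the usual Jordan product of matrices, so $p_m(0)\ge2m-1$ by (4). Take

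$$u=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad v=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Then $u^2=u$, $B(u,u,u)=v$, $Du=0$, $4Dv=-v$ and $Gu=\frac54v$. Equations (6) and (7) give

$$e_3\sim\varepsilon^5\big(20u+\tfrac{15}{4}v\big),\qquad e_m\sim(-1)^{m-3}\tfrac{15}{4}\varepsilon^{2m-1}v\quad(m\ge4).$$

Thus $p_m(0)=2m-1$, which is less than $3m-4$ for $m\ge4$.

## 4. Conclusions

For analytic gradient systems with positive definite Hessian, the generic order of scheme (2) is now known for every $m$ and every dimension. The advertised order $3m-4$ is reached for all right-hand sides exactly when the Jordan identity holds everywhere. It can be exceeded for all right-hand sides only on the separable functions of Definition 2. For general analytic systems, the finite gains per substep are precisely the rational numbers $s\ge2$.

These statements concern finite dimensions and the one-step order of Definition 1. An explicit list of all functions in case (b) of Theorem 1 is not obtained here and is left as an open problem.
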